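\documentclass[11pt,fleqn,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\hU}{\hat{\mathbf{U}}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bS}{\mathbf{S}}
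\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\title{A Short Proof of Subsequential Stationarity for the\\ Penalty Subgradient Method on the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Ebner, Lorenz and Staudigl on a penalty subgradient method for simple bilevel problems on the Stiefel manifold. The upper-level objective is convex and the lower-level objective has a Lipschitz gradient. For penalties growing like $k^p$ with $0<p<1/4$ and matching step sizes, a subsequence of the iterates converges to a lower-level critical point. This point is also stationary for the upper level on the critical set, provided that the lower-level objective is $C^2$, a constant-rank condition holds, and the critical set is locally a manifold. Our proof treats both levels with one descent inequality, and it obtains the multiplier by comparing the ranks of two augmented matrices.
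\end{abstract}

\section{Introduction}

This note concerns the following selection problem on the Stiefel manifold $\St=\St(K,R)$ of real $K\times R$ matrices with orthonormal columns.

\begin{problem}\label{prob}
Let $\mathcal U\subset\R^{K\times R}$ be an open convex set containing $\St$, and let $\phi,\Psi\colon\mathcal U\to\R$ be as follows:
\begin{enumerate}
\item \textbf{Upper level:} $\phi$ is convex,
\item \textbf{Lower level:} $\Psi$ is differentiable and $\nabla\Psi$ is $L_{\nabla\Psi}$-Lipschitz.
\end{enumerate}
Minimize $\phi$ among the minimizers of $\Psi$ on $\St$.
\end{problem}

Ebner, Lorenz and Staudigl \cite{ELS} approach Problem~\ref{prob} by taking one Riemannian subgradient step for each of the functions $\Omega_k=\phi+\beta_k\Psi$, with $\beta_k\uparrow\infty$. As $\St$ is not convex, the aim is a point of the critical set
\[
N_\Psi=\{\UU\in\St\mid\nabla_{\St}\Psi(\UU)=0\}
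\]
at which $\phi|_{N_\Psi}$ is stationary. Their analysis culminates in \cite[Theorem~4.12]{ELS}, which produces such a point as a subsequential limit, for polynomial parameter sequences and under regularity assumptions at the limit. We reprove that result as Theorem~\ref{thm:main}.

\subsection{Applications}

The motivating instance in \cite{ELS} is the computation of data-aware diagonal frame decompositions. There
\[
\phi(\UU)=\norm{\UU\mathbf Y}_1,\qquad
\Psi(\UU)=\norm{\Sigma^{-1}\UU^\top\mathbf D^2\UU\Sigma^{-1}-\Id}_F^2,
\]
where $\Sigma$ holds the nonzero singular values of a given matrix, $\mathbf Y$ holds the data in its right singular coordinates, and $\mathbf D$ is diagonal. The lower level asks that $\Sigma^{-1}\UU^\top\mathbf D$ be close to a Parseval frame, and the upper level rewards sparse coefficients. We work with general $\phi$ and $\Psi$.

\subsection{Main contributions}

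The contribution is the proof, which uses only textbook facts about convex functions and submanifolds. It is simpler than the argument in \cite{ELS}, the only earlier one we know, in four respects.

First, the lower level needs no analysis of its own. In \cite{ELS} there are two Moreau envelopes, two proximal sequences and two complexity estimates. We follow only the envelope of $\Omega_k/\beta_k$. Approximate stationarity for $\Omega_k$ keeps $\beta_k\nabla_{\St}\Psi$ bounded, so lower-level stationarity follows along the same subsequence. This removes \cite[Proposition~4.2, Theorem~4.3, Corollary~4.4]{ELS} from the proof.

Second, the descent inequality is a direct computation. All points of $\St$ have the same norm, so the change of the envelope is bounded by a single inner product, which Lemma~\ref{lem:step} estimates. This replaces the strong convexity argument of \cite[Lemma~4.6]{ELS}, with its further sequence of minimizers on line segments, and the two results imported there from \cite{Li}.

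Third, after adding a constant to $\phi$, the functions $\Omega_k/\beta_k$ decrease with $k$, so changing the penalty creates no error term. A plain sum over $n\le k<2n$ then replaces the weighted recursion of \cite[Theorem~4.7, Corollary~4.8]{ELS}.

Fourth, under the constant-rank condition, the multiplier exists because rank cannot increase in a limit. The pseudoinverses of \cite[Proposition~4.10]{ELS} and Stewart's continuity theorem \cite{Stewart} are not needed.

The proof allows a larger range of the proximal parameter than \cite{ELS}. In Section~\ref{sec:general} we show that it also yields the two complexity estimates of \cite{ELS} for general parameters, the upper-level one for nonnegative objectives. Theorem~\ref{thm:main} does not depend on them.

\subsection{Related work}

The use of the Moreau envelope as a Lyapunov function for subgradient methods is due to Davis and Drusvyatskiy \cite{DD}. For a fixed objective, it was carried over to the Stiefel manifold by Li et al.\ \cite{Li} and to proximally smooth sets by Davis, Drusvyatskiy and Shi \cite{DDS}. Proposition~\ref{prop:descent} follows their argument, and our point is that this argument already suffices for the bilevel theorem. In particular, \eqref{eq:first} is the Riemannian subgradient inequality of \cite[Theorem~1]{Li} and rests on the same matrix identity. Treating the retraction as a second-order error also appears in \cite[Section~6]{Li} and \cite{DDS}.

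Taking one step per penalty value follows Solodov \cite{Solodov}. Shifting the objectives so that the regularized function decreases with $k$ is a familiar device in that line of work. Merchav and Sabach \cite[Lemma~1, Proposition~8]{MS} combine it with sums over $n\le k<2n$, for a proximal gradient method with a convex lower level.

Constant-rank conditions in nonlinear programming go back to Janin \cite{Janin}. They are a standard means of passing from approximate to exact multiplier rules; see \cite{ACFH} for manifolds. The particular condition used below, and the step from the multiplier rule to stationarity on $N_\Psi$, are taken from \cite{ELS}.

\section{Preliminaries}

We write $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Frobenius inner product and norm. The functions $\phi$ and $\Psi$ are always as in Problem~\ref{prob}.

\subsection{Stiefel manifold}

The manifold $\St=\{\UU\in\R^{K\times R}\mid\UU^\top\UU=\Id\}$ is compact, and all its points have norm $\sqrt R$. Its tangent space at $\UU$ is $T_\UU\St=\{\xi\mid\UU^\top\xi+\xi^\top\UU=0\}$. The orthogonal projection onto $T_\UU\St$ and the polar retraction of $\xi\in T_\UU\St$ are
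\begin{equation}\label{eq:proj}
\Pi_\UU\bZ=\bZ-\tfrac12\UU(\UU^\top\bZ+\bZ^\top\UU),\qquad
\proj_{\St}(\UU+\xi)=(\UU+\xi)(\Id+\xi^\top\xi)^{-1/2}.
\end{equation}

\subsection{Subgradients}

We use the following properties of a finite convex function on an open set \cite[Theorems~10.4, 23.4, 24.4, 24.7]{Rock}. The function $\phi$ is locally Lipschitz. The sets $\partial\phi(\UU)$ are nonempty, compact and convex, they are uniformly bounded for $\UU$ in a compact set, and their graph is closed over $\mathcal U$. The directional derivative is $\phi'(\UU;\xi)=\max_{z\in\partial\phi(\UU)}\inner z\xi$.

As in \cite{ELS}, we have $\nabla_{\St}\Psi(\UU)=\Pi_\UU\nabla\Psi(\UU)$ and $\partial_{\St}\phi(\UU)=\Pi_\UU\partial\phi(\UU)$. For any submanifold $N$, the set $\partial_N\phi(\UU)$ is likewise the orthogonal projection of $\partial\phi(\UU)$ onto $T_\UU N$. It equals the Clarke subdifferential of $\phi|_N$ \cite[Theorem~5.1]{YZS}. We include the usual proof of Fermat's rule.

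\begin{lemma}\label{lem:fermat}
If $h\colon\mathcal U\to\R$ is $C^1$ and $\bW$ minimizes $\phi+h$ on $\St$, then $0\in\Pi_\bW(\partial\phi(\bW)+\nabla h(\bW))$.
\end{lemma}

\begin{proof}
Otherwise this compact convex subset of $T_\bW\St$ is strictly separated from $0$. Hence some $\xi\in T_\bW\St$ satisfies $\phi'(\bW;\xi)+\inner{\nabla h(\bW)}\xi<0$. Since $\phi$ is locally Lipschitz, this number is the right derivative of $\phi+h$ along a curve in $\St$ that leaves $\bW$ with velocity $\xi$. This contradicts minimality.
\end{proof}

\subsection{Moreau envelopes}

For continuous $h\colon\St\to\R$ and $\lambda>0$, let
\[
h_\lambda(\UU)=\min_{\bV\in\St}\Bigl\{h(\bV)+\frac1{2\lambda}\norm{\bV-\UU}^2\Bigr\},\qquad\UU\in\St,
\]
and let $\prox_{\lambda h}(\UU)$ be any minimizer. Clearly $\min_{\St}h\le h_\lambda\le h$. For $\bW=\prox_{\lambda h}(\UU)$ and $\UU'\in\St$ we have
\begin{equation}\label{eq:env}
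h(\bW)-h(\UU)\le-\frac1{2\lambda}\norm{\bW-\UU}^2,\qquad
\lambda\bigl(h_\lambda(\UU')-h_\lambda(\UU)\bigr)\le\inner{\UU-\UU'}{\bW}.
\end{equation}
The first inequality restates $h_\lambda(\UU)\le h(\UU)$. For the second, take $\bV=\bW$ in the definition of $h_\lambda(\UU')$ and use $\norm{\UU'}=\norm\UU$.

\section{The Numerical Scheme}

\subsection{Penalty Subgradient Method}

Let $\UU^0\in\St$ be arbitrary, let $\gamma_k>0$, and let $0<\beta_0\le\beta_1\le\cdots$. The method of \cite{ELS} is
\begin{equation}\label{eq:iter}
\UU^{k+1}=\proj_{\St}\Bigl(\UU^k-\gamma_k\bigl(g^k+\beta_k\nabla_{\St}\Psi(\UU^k)\bigr)\Bigr),\qquad g^k\in\partial_{\St}\phi(\UU^k).
\end{equation}
Let $L_\phi$ and $L_\Psi$ bound the norms of the Euclidean subgradients of $\phi$ and of $\nabla\Psi$ at points of $\St$. Lipschitz constants on a neighborhood of $\St$ have this property, and these are the constants that enter \cite{ELS} through \cite[Theorem~1]{Li}. Put
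\[
\alpha_k=\gamma_k\beta_k,\qquad F_k=\Omega_k/\beta_k=\Psi+\phi/\beta_k,\qquad
L=L_\Psi+L_\phi/\beta_0,\qquad\rho=L_{\nabla\Psi}+L.
\]
Throughout this section we fix $\lambda>0$ with $\lambda\rho<1$, and write
\[
\mu=1/\lambda-\rho>0,\qquad\hU^k=\prox_{\lambda F_k}(\UU^k),\qquad r_k=\norm{\hU^k-\UU^k}.
\]
Adding constants to $\phi$ and $\Psi$ changes no iterate, proximal point or subgradient. We therefore assume that $\phi,\Psi\ge0$ on $\St$, which gives
\begin{equation}\label{eq:mono}
0\le F_{k+1}\le F_k\le M:=\max_{\St}F_0\qquad\text{on }\St.
\end{equation}

\subsection{Convergence Analysis}

We begin with the inner product that appears in \eqref{eq:env}.

\begin{lemma}\label{lem:step}
For all $k\ge0$ and $\bW\in\St$, the iterates \eqref{eq:iter} satisfy
\[
\inner{\UU^k-\UU^{k+1}}{\bW}\le\alpha_k\Bigl(F_k(\bW)-F_k(\UU^k)+\frac\rho2\norm{\bW-\UU^k}^2\Bigr)+\frac{L^2}2\alpha_k^2.
\]
\end{lemma}

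\begin{proof}
Write $\UU=\UU^k$ and $g^k=\Pi_\UU z$ with $z\in\partial\phi(\UU)$. Set $\bZ=\nabla\Psi(\UU)+z/\beta_k$ and $\xi=\Pi_\UU\bZ$, so that $\norm\xi\le\norm\bZ\le L$. By \eqref{eq:proj},
\[
\UU-\UU^{k+1}=\alpha_k\xi+\UU^{k+1}\bS,\qquad\bS=(\Id+\alpha_k^2\xi^\top\xi)^{1/2}-\Id\succeq0.
\]
We pair each of the two terms with $\bW$. For $\bE=\bW-\UU$ we have $\bE^\top\bE=2\Id-\UU^\top\bW-\bW^\top\UU$, and hence $\Pi_\UU\bW=\bE+\frac12\UU\bE^\top\bE$. Convexity of $\phi$ and Lipschitz continuity of $\nabla\Psi$ give
\begin{equation}\label{eq:first}
\inner\xi\bW=\inner\bZ\bE+\tfrac12\inner\bZ{\UU\bE^\top\bE}
\le F_k(\bW)-F_k(\UU)+\tfrac12L_{\nabla\Psi}\norm\bE^2+\tfrac12L\norm\bE^2.
\end{equation}
Since $\bS\succeq0$ and $\bW^\top\UU^{k+1}$ has spectral norm at most one, the inequality $\sqrt{1+t}\le1+t/2$ gives
\[
\inner{\UU^{k+1}\bS}\bW\le\tr\bS\le\tfrac12\alpha_k^2\norm\xi^2\le\tfrac12L^2\alpha_k^2.
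\]
Adding this to $\alpha_k$ times \eqref{eq:first} proves the claim.
\end{proof}

\begin{proposition}\label{prop:descent}
The numbers $e_k=(F_k)_\lambda(\UU^k)$ lie in $[0,M]$ and satisfy
\begin{equation}\label{eq:descent}
\mu\alpha_kr_k^2\le2\lambda(e_k-e_{k+1})+L^2\alpha_k^2.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:mono}, we have $e_k\in[0,M]$ and $e_{k+1}\le(F_k)_\lambda(\UU^{k+1})$. Hence \eqref{eq:env} and Lemma~\ref{lem:step} with $\bW=\hU^k$ yield
\[
2\lambda(e_{k+1}-e_k)\le2\inner{\UU^k-\UU^{k+1}}{\hU^k}\le\alpha_k(\rho-1/\lambda)r_k^2+L^2\alpha_k^2,
\]
which is \eqref{eq:descent}.
\end{proof}

\paragraph{Regularity at a limit point.}
The last assertion of the theorem uses the two assumptions of \cite{ELS}, which we now state.

\begin{assumption}\label{ass:C2}
The restriction of $\Psi$ to $\St$ is of class $C^2$.
\end{assumption}

Let $\bV^k\to\bV^*\in N_\Psi$ in $\St$, and let $H=\Hess_{\St}\Psi(\bV^*)$, a self-adjoint operator on $T_{\bV^*}\St$. For large $k$, write $\bV^k=\Exp_{\bV^*}(v_k)$ with $v_k\to0$. Let $P_v$ be parallel transport along $t\mapsto\Exp_{\bV^*}(tv)$ from $t=0$ to $t=1$, and define
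\[
B^k=\int_0^1P_{tv_k}^{-1}\circ\Hess_{\St}\Psi\bigl(\Exp_{\bV^*}(tv_k)\bigr)\circ P_{tv_k}\,\mathrm dt.
\]
The fundamental theorem of calculus and continuity give (see Appendix~\ref{app})
\begin{equation}\label{eq:taylor}
P_{v_k}^{-1}\nabla_{\St}\Psi(\bV^k)=B^kv_k,\qquad B^k\to H,\qquad
P_{v_k}^{-1}w_k\to w\ \text{ if }\ T_{\bV^k}\St\ni w_k\to w.
\end{equation}

\begin{assumption}[Constant rank]\label{ass:rank}
For all large $k$, $\rank B^k=\rank H$.
\end{assumption}

\begin{theorem}[{\cite[Theorem~4.12]{ELS}}]\label{thm:main}
Run \eqref{eq:iter} from any $\UU^0\in\St$ with
\[
\beta_k=C(k+1)^p,\qquad\gamma_k=\frac{\tilde\gamma}{\beta_k\sqrt{k+1}},\qquad C,\tilde\gamma>0,\quad0<p<\tfrac14.
\]
Let $\lambda>0$ satisfy $\lambda\rho<1$, and let $\hU^k=\prox_{\lambda\Omega_k/\beta_k}(\UU^k)$. Then there are subgradients $\hat g^k\in\partial_{\St}\phi(\hU^k)$, a point $\UU^*\in\St$, and one subsequence of indices along which
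\begin{enumerate}
\item $\UU^k\to\UU^*$,
\item $\hU^k\to\UU^*$,
\item $\UU^*\in N_\Psi$,
\item $\hat g^k\to g^*\in\partial_{\St}\phi(\UU^*)$ and $\norm{\hat g^k+\beta_k\nabla_{\St}\Psi(\hU^k)}\to0$.
\end{enumerate}
If Assumption~\ref{ass:C2} holds and this subsequence of $\{\hU^k\}$ satisfies Assumption~\ref{ass:rank}, then
\begin{equation}\label{eq:KKT}
g^*+\Hess_{\St}\Psi(\UU^*)\,\omega^*=0\qquad\text{for some }\omega^*\in T_{\UU^*}\St.
\end{equation}
If, in addition, $N_\Psi$ is a smooth submanifold near $\UU^*$, then $0\in\partial_{N_\Psi}\phi(\UU^*)$.
\end{theorem}

\begin{proof}
\emph{The subsequence.} For $n\le k<2n$ we have $\tilde\gamma/\sqrt{2n}\le\alpha_k\le\tilde\gamma/\sqrt n$ and $\beta_k\le C(2n)^p$. Summing \eqref{eq:descent} over these $n$ indices gives
\[
\mu\tilde\gamma\sqrt{n/2}\,\min_{n\le k<2n}r_k^2\le2\lambda M+L^2\tilde\gamma^2,
\qquad\text{so}\qquad
\min_{n\le k<2n}\beta_kr_k=\mathcal O(n^{p-1/4}).
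\]
We may thus restrict $k$ to a subsequence along which $\beta_kr_k\to0$, and in particular $r_k\to0$.

\emph{The limit.} The point $\hU^k$ minimizes $\phi+\beta_k\Psi+\frac{\beta_k}{2\lambda}\norm{\cdot-\UU^k}^2$ on $\St$. By Lemma~\ref{lem:fermat}, there is $z^k\in\partial\phi(\hU^k)$ such that $\hat g^k=\Pi_{\hU^k}z^k$ satisfies
\[
\norm{\hat g^k+\beta_k\nabla_{\St}\Psi(\hU^k)}\le\beta_kr_k/\lambda\to0.
\]
The pairs $(\hU^k,z^k)$ are bounded, so along a further subsequence they converge to some $(\UU^*,z^*)$ with $z^*\in\partial\phi(\UU^*)$. This proves 1, 2 and 4 with $g^*=\Pi_{\UU^*}z^*$. Since $\beta_k\nabla_{\St}\Psi(\hU^k)\to-g^*$ and $\beta_k\to\infty$, we get $\nabla_{\St}\Psi(\UU^*)=0$, which is 3.

\emph{The multiplier.} Apply \eqref{eq:taylor} with $\bV^k=\hU^k$. The vectors
\[
y_k=P_{v_k}^{-1}\bigl(\beta_k\nabla_{\St}\Psi(\hU^k)\bigr)=B^k(\beta_kv_k)
\]
lie in the range of $B^k$ and tend to $-g^*$. In a fixed basis of $T_{\UU^*}\St$, the augmented matrices $[\,B^k\mid y_k\,]$ therefore converge to $[\,H\mid-g^*\,]$, and for large $k$ they have rank equal to $\rank B^k=\rank H$. Vanishing minors vanish in the limit, so $\rank[\,H\mid-g^*\,]\le\rank H$. Thus $-g^*$ lies in the range of $H$, which is \eqref{eq:KKT}.

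\emph{Stationarity.} Let $v\in T_{\UU^*}N_\Psi$. Differentiating $\nabla_{\St}\Psi=0$ along a curve in $N_\Psi$ with initial velocity $v$ gives $Hv=0$. Hence $\inner{z^*}v=\inner{g^*}v=-\inner{\omega^*}{Hv}=0$. So the projection of $z^*$ onto $T_{\UU^*}N_\Psi$ vanishes, and $0\in\partial_{N_\Psi}\phi(\UU^*)$.
\end{proof}

\begin{remark}
The statement in \cite{ELS} leaves two conditions implicit: $p>0$ and $\lambda(L_{\nabla\Psi}+4L)<1$. They are hypotheses of \cite[Corollary~4.8 and Theorem~4.7]{ELS}, on which its proof rests. Our condition $\lambda(L_{\nabla\Psi}+L)<1$ is weaker than the second.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} remains true if the polar retraction is replaced by any smooth retraction defined on the whole tangent bundle, such as the QR retraction. Indeed, $\norm{\alpha_k\xi}\le\tilde\gamma L$, so Taylor's theorem and compactness give $\UU^k-\UU^{k+1}=\alpha_k\xi+\mathcal O(\alpha_k^2)$ uniformly in $k$. Only the coefficient of $\alpha_k^2$ in Lemma~\ref{lem:step} changes.
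\end{remark}

\subsection{Estimates for General Parameters}\label{sec:general}

For completeness, we derive the two complexity estimates of \cite{ELS}. They are stated in terms of the stationarity measure $\Theta_{\lambda h}(\UU)=\norm{\prox_{\lambda h}(\UU)-\UU}/\lambda$.

\begin{theorem}
Run \eqref{eq:iter} with any positive step sizes and any positive nondecreasing penalties. Let $\lambda>0$ satisfy $\lambda\rho<1$, let $\phi,\Psi\ge0$ on $\St$, and put $\Delta=\Psi(\UU^0)-\min_{\St}\Psi$. With sums and minima taken over $0\le k\le T$,
\begin{align}
\min_k\Theta_{\lambda\Psi}(\UU^k)^2
&\le\frac{4\lambda\mu\Delta+2\mu L^2\sum_k\alpha_k^2+4L_\phi^2\sum_k\gamma_k/\beta_k}{\lambda^2\mu^2\sum_k\alpha_k},\label{eq:lower}\\
\min_k\beta_k^2\,\Theta_{\lambda F_k}(\UU^k)^2
&\le\frac2{1-\lambda\rho}\cdot\frac{M\beta_T^2+\frac{L^2}{2\lambda}\sum_k\beta_k^2\alpha_k^2}{\sum_k\alpha_k}.\label{eq:upper}
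\end{align}
\end{theorem}

\begin{proof}
Let $\bW=\prox_{\lambda\Psi}(\UU^k)$ and $s_k=\norm{\bW-\UU^k}$. Then $\phi(\bW)-\phi(\UU^k)\le L_\phi s_k$. By \eqref{eq:env}, Lemma~\ref{lem:step} and Young's inequality,
\begin{align*}
2\lambda\bigl(\Psi_\lambda(\UU^{k+1})-\Psi_\lambda(\UU^k)\bigr)
&\le\alpha_k\Bigl(-\mu s_k^2+\frac{2L_\phi s_k}{\beta_k}\Bigr)+L^2\alpha_k^2\\
&\le-\frac\mu2\alpha_ks_k^2+\frac{2L_\phi^2}\mu\frac{\gamma_k}{\beta_k}+L^2\alpha_k^2.
\end{align*}
The left-hand sides sum to at least $-2\lambda\Delta$, which gives \eqref{eq:lower}. For \eqref{eq:upper}, multiply \eqref{eq:descent} by $\beta_k^2$ and sum, using
\[
\sum_{k=0}^T\beta_k^2(e_k-e_{k+1})\le\beta_0^2e_0+\sum_{k=1}^T(\beta_k^2-\beta_{k-1}^2)e_k\le M\beta_T^2.
\]
Then divide by $\lambda^2\mu\sum_k\alpha_k$ and note that $\lambda\mu=1-\lambda\rho$.
\end{proof}

Estimate \eqref{eq:lower} is exactly the bound of \cite[Theorem~4.3]{ELS}. It is unchanged when constants are added to $\phi$ and $\Psi$, so it needs no sign condition. For nonnegative objectives, \eqref{eq:upper} implies the bound of \cite[Theorem~4.7]{ELS}, with the factor $8$ there reduced to $2$.

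\section{Conclusion}

Once the penalized objectives are rescaled and shifted, they decrease with $k$, and the descent inequality known for a fixed objective holds without change. For the parameters of Theorem~\ref{thm:main}, this inequality gives one subsequence that serves both levels. The regularity assumptions of \cite{ELS} enter only at the end, through a rank comparison and the inclusion $T_{\UU^*}N_\Psi\subset\ker H$. Like the original theorem, the result concerns one limit point and does not assert convergence of the whole sequence or global optimality.

\appendix
\section{Parallel transport}\label{app}

We verify \eqref{eq:taylor}; see \cite[Chapter~10]{Boumal} for background. The geodesic $c(t)=\Exp_{\bV^*}(tv)$ has velocity $c'(t)=P_{tv}v$, and the Hessian is the covariant derivative of the gradient. Therefore
\[
\frac{\mathrm d}{\mathrm dt}\,P_{tv}^{-1}\nabla_{\St}\Psi(c(t))=P_{tv}^{-1}\Hess_{\St}\Psi(c(t))\,P_{tv}v.
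\]
Integrating over $[0,1]$ and using $\nabla_{\St}\Psi(\bV^*)=0$ gives the first relation.

Regard $P_v$ as a linear isometry from $T_{\bV^*}\St$ into $\R^{K\times R}$. It solves a linear differential equation whose coefficients are smooth in $v$, so it is continuous in $v$, and $P_0$ is the inclusion. Its inverse on its range is the restriction of its adjoint. If $T_{\bV^k}\St\ni w_k\to w$, then $w\in T_{\bV^*}\St$, and so $P_{v_k}^{-1}w_k\to\Pi_{\bV^*}w=w$. Finally, the Hessian is continuous by Assumption~\ref{ass:C2}, so the integrand of $B^k$ tends to $H$ uniformly in $t$.

\end{document}
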